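\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,cite,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Sph}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Er}{Er}
\DeclareMathOperator{\End}{end}
\DeclareMathOperator*{\Argmax}{Arg\,max}
\DeclareMathOperator*{\Limsup}{Lim\,sup}

\title{Outer limits of subdifferentials and error bound moduli under generic perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Eberhard, Roshchina and Sang gave a first-order inner estimate for the outer limit of subdifferentials of a finite minimum of regular functions. For lower-$C^1$ pieces we show that at a given point, after almost every linear perturbation of the individual pieces, this estimate is an equality, and the error bound modulus is positive and determined by the directional derivative. For lower-$C^{1,\alpha}$ pieces on $\R^n$ and almost every affine perturbation, the same holds on the whole zero level set if $\alpha>\frac{n-1}{n+1}$. If $\alpha<\frac{n-1}{n+1}$, even the existence of an error bound can fail for all small perturbations. We also give sharp bounds on the generic dimension of the set of exceptional points, which is countable for convex and lower-$C^2$ pieces.
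\end{abstract}

\section{Introduction}

An error bound controls the distance to the solution set of an inequality by the amount of its violation. One would like to compute the best constant in such a bound from first-order information at the reference point. Simple examples show that this is not always possible. Our aim is to decide whether such examples are accidental, without assuming that the data are polyhedral, smooth or semialgebraic.

Let $X\subseteq\R^n$ be open, let $f:X\to\R$ be continuous, and put $S(\bar x)=\{x\in X\,|\,f(x)\le f(\bar x)\}$. The error bound modulus and the outer limit of Fr\'echet subdifferentials of $f$ at $\bar x$ are
\[
\Er f(\bar x)=\liminf_{\substack{x\to\bar x\\ f(x)>f(\bar x)}}\frac{f(x)-f(\bar x)}{\dist(x,S(\bar x))},
\qquad
\partial^>f(\bar x)=\Limsup_{\substack{x\to\bar x\\ f(x)>f(\bar x)}}\partial f(x).
\]
The function has a local error bound at $\bar x$ when $\Er f(\bar x)>0$. We consider min-max type functions
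\begin{equation}\label{eq:min}
f(x)=\min_{i\in I}f_i(x),\qquad I=\{1,\dots,m\},
\end{equation}
whose pieces $f_i$ have sublinear Hadamard directional derivatives. Write $I(x)=\{i\,|\,f_i(x)=f(x)\}$ and $I(x,p)=\{i\in I(x)\,|\,f_i'(x;p)=f'(x;p)\}$. With $h=f'(\bar x;\cdot)$, the first-order counterparts of the two objects above are
\[
\Er_1f(\bar x)=\inf_{h(p)>0}\frac{h(p)}{\dist(p,\{h\le0\})},
\qquad
\E f(\bar x)=\bigcup_{h(p)>0}\ \bigcap_{i\in I(\bar x,p)}\Argmax_{a\in\partial f_i(\bar x)}\langle a,p\rangle .
\]
They depend only on the subdifferentials of the active pieces at $\bar x$, and
\begin{equation}\label{eq:known}
\cl\E f(\bar x)\subseteq\partial^>f(\bar x),\qquad
\dist(0,\partial^>f(\bar x))\le\Er f(\bar x)\le\Er_1f(\bar x).
\end{equation}
The inclusion is due to Eberhard, Roshchina and Sang \cite[Corollary~1]{ERS}, who extended a construction of C\'anovas, Henrion, L\'opez and Parra \cite{CHLP}. The lower estimate can be found in \cite{FHKO}. The upper one was obtained for regular Lipschitz functions by Li, Meng and Yang \cite{LMY} (see Proposition~\ref{prop:upper}). We say that $f$ is \emph{exact} at $\bar x$ if
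\[
\partial^>f(\bar x)=\cl\E f(\bar x)\qquad\text{and}\qquad \Er f(\bar x)=\Er_1f(\bar x)>0 .
\]

The inclusion in \eqref{eq:known} is an equality for piecewise affine functions, but it can be strict for the maximum or the minimum of two quadratic functions \cite[Theorem~3, Examples~3 and~5]{ERS}. For convex functions the upper estimate is attained under the Abadie condition if the sublevel set is locally a cone \cite{LMY}. A formula involving second derivatives was recently proposed in \cite{Camacho} for finite maxima of convex $C^2$ functions.

In this paper we show that exactness is generic, and we find how much regularity is needed for it to hold on a whole level set. Our starting point is the observation in \cite[Example~1]{ERS} that the shape of $\E f(\bar x)$ changes when the subdifferentials are translated. We prove that for arbitrary compact convex sets and almost all of their independent translations, \emph{every} minimum of lower-$C^1$ functions with these active subdifferentials is exact at $\bar x$ (Theorem~\ref{thm:point}). To treat all points at once, we subtract an affine function from each piece. If the pieces are lower-$C^{1,\alpha}$, then for almost every such perturbation
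\begin{itemize}
\item the points where $f$ is not exact form a set of Hausdorff dimension at most $n(1-\alpha)$, which is countable if $\alpha=1$;
\item $f$ is exact on its entire zero level set, provided that $\alpha>\frac{n-1}{n+1}$
\end{itemize}
(Theorem~\ref{thm:global}). Both exponents are sharp (Theorem~\ref{thm:sharp}). In particular, for $0<\alpha<\frac{n-1}{n+1}$ there is a $C^{1,\alpha}$ inequality which, after \emph{any} small affine perturbation, has no local error bound at one of its solutions. At the critical exponent itself we have only a partial answer (Remark~\ref{rem:endpoint}).

The positive results come from a Sard-type theorem for affine hulls of subdifferentials (Theorem~\ref{thm:sard}). Generic constraint qualifications are known for sufficiently smooth \cite{SR} and for semialgebraic data \cite{BHP}, and another generic nondegeneracy property of lower-$C^2$ functions is proved in \cite{DL}. The closest antecedents of Theorem~\ref{thm:sard} are the theorem of Ewald, Larman and Rogers on segments in the boundary of a convex body \cite{ELR} and its versions for tangent hyperplanes of differences of convex functions \cite{PZ,FPR}. For one convex function it is essentially contained in these works, and we borrow from them the idea of covering by caps. On the negative side, Buczolich \cite{Buczolich} constructed a $C^1$ function of two variables whose tangent planes fill an open set. Theorem~\ref{thm:sharp} brings this phenomenon up to the critical H\"older exponent in every dimension $n\ge2$.

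We use the Euclidean norm $\|\cdot\|$, with closed unit ball $\Ball$ and unit sphere $\Sph$. Lebesgue measure is denoted by $|\cdot|$ and $s$-dimensional Hausdorff measure by $\Hs^s$. An infimum or a lower limit over the empty set is $+\infty$.

\section{Preliminaries}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Thus $\omega(r)\ge r$ on $[0,1]$. We call a locally Lipschitz function $g:X\to\R$ \emph{$\omega$-semiconvex} (cf.\ \cite{CS}) if $\partial g$ is nowhere empty, and every point has a neighbourhood $U$ and a constant $M\ge1$ such that
\begin{equation}\label{eq:semi}
g(y)\ge g(x)+\langle a,y-x\rangle-M\|y-x\|\,\omega(\|y-x\|)\quad\forall\,x,y\in U,\ a\in\partial g(x).
\end{equation}
For $\omega(r)=r^\alpha$, $0<\alpha\le1$, these are the \emph{lower-$C^{1,\alpha}$} functions \cite{DM}. The case $\alpha=1$ includes convex and lower-$C^2$ functions. A lower-$C^1$ function is locally a maximum of a compact family of $C^1$ functions, and its subgradients are the convex combinations of the active gradients \cite[Theorem~10.31]{RW}. By the mean value theorem it is therefore $\omega$-semiconvex near any given point, for some modulus $\omega$.

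The next three propositions are standard. Their proofs are short, so we include them.

\begin{proposition}\label{prop:semi}
An $\omega$-semiconvex function $g$ has the Hadamard directional derivative $g'(x;p)=\max_{a\in\partial g(x)}\langle a,p\rangle$. If $x_k\to x$ and $\partial g(x_k)\ni a_k\to a$, then $a\in\partial g(x)$. If moreover $x_k=x+t_kp_k$ with $t_k\downarrow0$ and $p_k\to p$, then $\langle a,p\rangle=g'(x;p)$.
\end{proposition}
\begin{proof}
Passing to the limit in \eqref{eq:semi} gives $a\in\partial g(x)$. For $x_k=x+t_kp_k$ and any $b\in\partial g(x)$, two applications of \eqref{eq:semi} yield
\[
\langle b,p_k\rangle-o(1)\le\frac{g(x_k)-g(x)}{t_k}\le\langle a_k,p_k\rangle+o(1).
\]
Since subgradients exist and are locally bounded, the remaining claims follow.
\end{proof}

From now on the pieces in \eqref{eq:min} are $\omega$-semiconvex. By \cite[Propositions~4 and~5]{ERS},
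\begin{equation}\label{eq:calculus}
f'(x;p)=\min_{i\in I(x)}f_i'(x;p),\qquad \partial f(x)=\bigcap_{i\in I(x)}\partial f_i(x).
\end{equation}
Applying the second formula to $h=f'(x;\cdot)$, and to $f$ at points near $x$, we obtain
\begin{equation}\label{eq:outer}
\E f(x)=\bigcup_{h(p)>0}\partial h(p),\qquad \partial^>f(x)\subseteq\bigcup_{i\in I(x)}\partial f_i(x).
\end{equation}

\begin{proposition}\label{prop:upper}
For every $x\in X$ we have $\Er f(x)\le\Er_1f(x)$.
\end{proposition}
\begin{proof}
Let $h=f'(x;\cdot)$ and $h(p)>0$. For small $t>0$ let $x+tq_t$ be a point of $S(x)$ nearest to $x+tp$. Then $\|q_t-p\|\le\|p\|$, and every cluster point $q$ of $q_t$ as $t\downarrow0$ satisfies $h(q)\le0$. Hence $\liminf_{t\downarrow0}\dist(x+tp,S(x))/t\ge\dist(p,\{h\le0\})$, while $(f(x+tp)-f(x))/t\to h(p)$.
\end{proof}

\begin{proposition}\label{prop:decrease}
Suppose that $x+\rho\Ball\subset X$, that all Fr\'echet subgradients of $f$ on this ball have norm at least $\tau>0$, and that $0<f(x)-c<\tau\rho$. Then $\tau\dist(x,\{f\le c\})\le f(x)-c$.
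\end{proposition}
\begin{proof}
Otherwise there are $s\in(0,\rho)$ and $\tau'\in(0,\tau)$ such that $f>c$ on $x+s\Ball$ and $\tau's>f(x)-c$. Take $\gamma>1$ with $\gamma\tau'<\tau$. The function $y\mapsto f(y)+\tau's(\|y-x\|/s)^\gamma$ attains its minimum over $x+s\Ball$ at an interior point. At that point $f$ has a Fr\'echet subgradient of norm at most $\gamma\tau'$, a contradiction.
\end{proof}

We call nonempty compact convex sets $A_1,\dots,A_k\subset\R^n$ \emph{independent} if for every $c\in\R^k$ there is $p\in\R^n$ such that
\[
\langle a,p\rangle=c_j\qquad\forall\,a\in A_j,\ j=1,\dots,k.
\]
For singletons this is linear independence. For one set it means that its affine hull does not contain zero. A point $x$ is \emph{nondegenerate} for the function \eqref{eq:min} if the sets $\partial f_i(x)$, $i\in I(x)$, are independent.

\begin{proposition}\label{prop:nondeg}
If $x$ is nondegenerate, then $f$ is exact at $x$. Moreover,
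\begin{equation}\label{eq:formula}
\E f(x)=\partial^>f(x)=\bigcup_{i\in I(x)}\partial f_i(x),\qquad
\Er f(x)=\min_{i\in I(x)}\dist(0,\partial f_i(x))>0 .
\end{equation}
\end{proposition}
\begin{proof}
Put $h=f'(x;\cdot)$ and fix $i\in I(x)$ and $T>1$. Choose $p$ such that $\langle\cdot,p\rangle$ equals $1$ on $\partial f_i(x)$ and $T$ on the other active subdifferentials. Then $h(p)=1$ and $I(x,p)=\{i\}$, so $\partial f_i(x)\subseteq\E f(x)$; also $0\notin\partial f_i(x)$. Together with \eqref{eq:known} and \eqref{eq:outer} this proves the equalities of sets.

Let $a\in\partial f_i(x)$. If $h(q)\le0$, then either $\langle a,p-q\rangle\ge1$, or $\langle b,p-q\rangle\ge T$ for a subgradient $b$ of another active piece. For large $T$ this gives $\dist(p,\{h\le0\})\ge1/\|a\|$, and hence $\Er_1f(x)\le\|a\|$. Thus $\Er_1f(x)\le\dist(0,\partial^>f(x))$, and both inequalities in \eqref{eq:known} are equalities.
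\end{proof}

\section{A Sard-type theorem for semiconvex functions}

The usual proof of Sard's theorem divides the domain into small cubes on which the gradient is nearly constant. A subdifferential may remain large on every such cube. The following technical lemma provides a substitute, in which we control only the total volume of the oscillations. Its proof adapts the cap covering method of \cite{ELR}.

Given finitely many $\omega$-semiconvex functions, we call a closed ball $Y$ \emph{admissible} if the concentric ball $Y'$ of twice the radius lies in $X$, and all the functions satisfy \eqref{eq:semi} on $Y'$ with a common $M$. The interiors of countably many admissible balls cover $X$. The letter $C$ denotes constants that may depend on the functions and on $Y$, but not on the scale $r$.

\begin{lemma}\label{lem:cover}
Let $g_1,\dots,g_m$ be $\omega$-semiconvex and let $Y$ be admissible. For every $r\in(0,1]$ there are finitely many nonempty sets $Y_c$ with union $Y$, and ellipsoids $K_c$ centred at zero, such that
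\begin{equation}\label{eq:volume}
\omega(r)\Ball\subseteq K_c,\qquad \sum_c|K_c|\le C\Bigl(\frac{\omega(r)}{r}\Bigr)^n,
\end{equation}
and for all $c$, all $x,y\in Y_c$ and all $i$,
\begin{enumerate}
\item[\rm(a)] $|\langle w,x-y\rangle|\le Cr\omega(r)$ for $w\in K_c$, and in particular $\|x-y\|\le Cr$;
\item[\rm(b)] $\partial g_i(x)-\partial g_i(y)\subseteq K_c$;
\item[\rm(c)] $|g_i(y)-g_i(x)-\langle a,y-x\rangle|\le Cr\omega(r)$ for $a\in\partial g_i(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\kappa=M\omega(r)/r\ge1$, $\varepsilon=\kappa r^2$ and $\delta=(m+1)\varepsilon$. Considering $t\le r$ and $t>r$ separately, we see that $Mt\omega(t)\le\varepsilon+\kappa t^2$ for $t\ge0$. Hence the functions $u_i=g_i+2\kappa\|\cdot\|^2$ satisfy
\begin{equation}\label{eq:ui}
u_i(y)\ge u_i(x)+\langle s_i,y-x\rangle+\kappa\|y-x\|^2-\varepsilon
\end{equation}
for $x,y\in Y'$ and $s_i\in\partial u_i(x)=\partial g_i(x)+4\kappa x$. Let $u=\sum_iu_i$, and for $x\in Y$ define
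\[
\psi_x(z)=\max_{y\in Y'}\bigl[\langle z,y-x\rangle-u(y)+u(x)\bigr],\qquad D_x=\{z\,|\,\psi_x(z)\le2\delta\}.
\]
The function $\psi_x$ is convex and nonnegative, and $\psi_x-\psi_{x'}$ is affine with gradient $x'-x$. Summing \eqref{eq:ui} over $i$ gives
\begin{equation}\label{eq:inner}
\psi_x\le\delta\quad\text{on}\quad\sum_i\partial u_i(x)+\kappa r\Ball .
\end{equation}
Testing the maximum with $y=x+\rho z/\|z\|$, where $\rho$ is the radius of $Y$, we also get $D_x\subseteq C\kappa\Ball$. So $D_x$ is a convex body. By John's theorem \cite{John} there are a point $z_x$ and an ellipsoid $E_x$ centred at zero with
\[
z_x+E_x\subseteq D_x\subseteq z_x+nE_x .
\]
If $\psi_x(s)\le\delta$ and $\psi_x(z)\le\lambda\delta$ with $\lambda\ge1$, then $s+(z-s)/\lambda\in D_x$ by convexity. Therefore
\begin{equation}\label{eq:dilate}
\psi_x(z)\le\lambda\delta,\quad\psi_x(z')\le\lambda\delta\quad\Longrightarrow\quad z-z'\in2n\lambda E_x .
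\end{equation}
In particular $\kappa r\Ball\subseteq nE_x$, by \eqref{eq:inner}.

The sets $Z_x=z_x+\frac12E_x$ lie in $C\kappa\Ball$, and their volumes are bounded away from zero. Choose a maximal pairwise disjoint family $\{Z_{x_c}\}$ among them. It is finite, $\sum_c|E_{x_c}|\le C\kappa^n$, and the sets
\[
Y_c=\{x\in Y\,|\,Z_x\cap Z_{x_c}\ne\emptyset\}
\]
cover $Y$. Fix $c$, write $x'=x_c$, and take $x\in Y_c$ and $z\in Z_x\cap Z_{x'}$.

For $w\in\frac12E_{x'}$ we have $z\pm w\in D_{x'}$. Since $\psi_x$ and $\psi_{x'}$ have the same second differences,
\[
\psi_x(z+w)+\psi_x(z-w)=2\psi_x(z)+\psi_{x'}(z+w)+\psi_{x'}(z-w)-2\psi_{x'}(z)\le8\delta .
\]
Thus $\psi_x-\psi_{x'}$ takes values in $[-2\delta,8\delta]$ at $z\pm w$, so $|\langle2w,x-x'\rangle|\le10\delta$. The roles of $x$ and $x'$ can be interchanged, and we obtain
\begin{equation}\label{eq:polar}
|\langle w,x-x'\rangle|\le10\delta\qquad\forall\,w\in E_x\cup E_{x'} .
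\end{equation}
As $\kappa r\Ball\subseteq nE_{x'}$, it follows that $\|x-x'\|\le Cr$ and $4\kappa(x-x')\in CE_{x'}$.

Now take any $s_i\in\partial u_i(x)$ and $s_i'\in\partial u_i(x')$, with sums $s$ and $s'$. We have $s-z\in2nE_x$ and $s'-z\in2nE_{x'}$, so \eqref{eq:polar} gives $\langle s-s',x-x'\rangle\le40n\delta$. By \eqref{eq:ui}, each of the terms $\langle s_i-s_i',x-x'\rangle$ is at least $-2\varepsilon$. Hence each of them is at most $42n\delta$. Using \eqref{eq:ui} twice, we get for $y\in Y'$
\[
u_i(y)\ge u_i(x')+\langle s_i,y-x'\rangle-\langle s_i-s_i',x-x'\rangle-2\varepsilon .
\]
Adding the inequalities \eqref{eq:ui} at $x'$ for the remaining indices yields $\psi_{x'}(s'+s_i-s_i')\le43n\delta$. By \eqref{eq:dilate}, $s_i-s_i'\in86n^2E_{x'}$, and so
\[
\partial g_i(x)-\partial g_i(x')\subseteq C_0E_{x'}
\]
for a constant $C_0\ge n$. The ellipsoids $K_c=2C_0E_{x_c}$ now satisfy \eqref{eq:volume}, (a) and (b).

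Finally, let $x,y\in Y_c$, $a\in\partial g_i(x)$ and $b\in\partial g_i(y)$. Since $\omega(Cr)\le C\omega(r)$ for $C\ge1$, inequality \eqref{eq:semi} gives
\[
-Cr\omega(r)\le g_i(y)-g_i(x)-\langle a,y-x\rangle\le\langle b-a,y-x\rangle+Cr\omega(r),
\]
and (c) follows from (a) and (b).
\end{proof}

For the rest of this section fix $\omega$-semiconvex functions $g_0,g_1,\dots,g_k$, where $k\ge1$. For $\theta=(v_j,b_j)_{j=1}^k\in(\R^n\times\R)^k$ put
\[
\varphi_j^\theta(x)=g_j(x)-g_0(x)-\langle v_j,x\rangle-b_j,\qquad A_j^\theta(x)=\partial g_j(x)-\partial g_0(x)-v_j .
\]
We say that $x$ is \emph{$(L,\tau)$-singular} for $\theta$ if there are $a_j\in A_j^\theta(x)$ and $\lambda\in\R^k$ with $\max_j|\lambda_j|=1$ such that
\begin{equation}\label{eq:singular}
\sum_j\lambda_ja_j\in L\sum_j\bigl(A_j^\theta(x)-A_j^\theta(x)\bigr)+\tau\Ball .
\end{equation}
If the sets $A_j^\theta(x)$ are not independent, then $x$ is $(L,0)$-singular for some positive integer $L$. Indeed, let $V$ be the span of the symmetric convex set $\sum_j(A_j^\theta(x)-A_j^\theta(x))$, and pick $a_j\in A_j^\theta(x)$. The map $p\mapsto(\langle a_j,p\rangle)_j$ from $V^\perp$ to $\R^k$ is not onto, so $\sum_j\lambda_ja_j\in V$ for some $\lambda\ne0$. It remains to note that a symmetric convex set absorbs every vector in its span.

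\begin{lemma}\label{lem:count}
Let $Y_c$ and $K_c$ be given by Lemma~\ref{lem:cover} for $g_0,\dots,g_k$. Let $\Theta$ be a compact cube of parameters, $L\ge1$ and $t\in\R$. The parameters $\theta\in\Theta$ for which $Y_c$ contains an $(L,\omega(r))$-singular point $x$ with
\[
|\varphi_j^\theta(x)-t|\le r\omega(r),\qquad j=1,\dots,k,
\]
lie in a compact set $W_{c,t}\subseteq\Theta$ such that $|W_{c,t}|\le Cr\omega(r)|K_c|$. Here $C$ may depend on $\Theta$ and $L$, but not on $r$, $c$ or $t$.
\end{lemma}
\begin{proof}
Fix $y\in Y_c$ and $e_j\in\partial g_j(y)-\partial g_0(y)$. Fix also an $r$-dense subset $\Lambda$ of $\{\lambda\in\R^k\,|\,\max_j|\lambda_j|=1\}$ with at most $Cr^{1-k}$ elements.

Let $\theta$ and $x$ be as in the statement. By Lemma~\ref{lem:cover}(b), $A_j^\theta(x)\subseteq e_j-v_j+2K_c$, so \eqref{eq:singular} implies $\sum_j\lambda_j(e_j-v_j)\in CK_c$. The vectors $e_j-v_j$ are bounded, and $r\Ball\subseteq K_c$. Hence for some $\mu\in\Lambda$
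\begin{equation}\label{eq:c1}
w:=\sum_j\mu_j(e_j-v_j)\in CK_c .
\end{equation}
The functions $\varphi_j^\theta$, $\theta\in\Theta$, are uniformly Lipschitz on $Y$, and so
\begin{equation}\label{eq:c2}
|\varphi_j^\theta(y)-t|\le Cr,\qquad j=1,\dots,k .
\end{equation}
By Lemma~\ref{lem:cover}(c), the sum $\sum_j\mu_j(\varphi_j^\theta(x)-\varphi_j^\theta(y))$ differs from $\langle w,x-y\rangle$ by at most $Cr\omega(r)$. Thus Lemma~\ref{lem:cover}(a) gives
\begin{equation}\label{eq:c3}
\Bigl|\sum_j\mu_j(\varphi_j^\theta(y)-t)\Bigr|\le Cr\omega(r).
\end{equation}

Let $W_{c,t}$ consist of all $\theta\in\Theta$ satisfying \eqref{eq:c1}--\eqref{eq:c3} for some $\mu\in\Lambda$. Fix $\mu$ and an index $l$ with $|\mu_l|=1$. Given the other parameters, \eqref{eq:c3} confines $b_l$ to an interval of length $Cr\omega(r)$. Given $v_1,\dots,v_k$, condition \eqref{eq:c2} confines each remaining $b_j$ to an interval of length $Cr$. Given $v_j$ for $j\ne l$, condition \eqref{eq:c1} confines $v_l$ to a translate of $CK_c$. By Fubini's theorem, $\mu$ contributes a set of measure at most $Cr\omega(r)\,r^{k-1}|K_c|$. Summing over $\Lambda$ completes the proof.
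\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:sard}
Let $\Sigma^\theta$ be the set of $x\in X$ such that $\varphi_1^\theta(x)=\dots=\varphi_k^\theta(x)$ and the sets $A_1^\theta(x),\dots,A_k^\theta(x)$ are not independent.
\begin{enumerate}
\item[\rm(i)] If
\begin{equation}\label{eq:threshold}
\liminf_{r\downarrow0}\frac{\omega(r)}{r^{(n-1)/(n+1)}}=0,
\end{equation}
then $0\notin\varphi_1^\theta(\Sigma^\theta)$ for almost every $\theta$.
\item[\rm(ii)] If $\omega(r)=r^\alpha$ with $0<\alpha\le1$, and $d=n(1-\alpha)$, then for almost every $\theta$ the set $\Sigma^\theta$ has $\sigma$-finite $\Hs^d$ measure and $\varphi_1^\theta(\Sigma^\theta)$ has $\sigma$-finite $\Hs^{d/(1+\alpha)}$ measure.
\end{enumerate}
\end{theorem}
\begin{proof}
Taking countable unions, we may restrict $\theta$ to a cube $\Theta$ and replace $\Sigma^\theta$ by the set of its $(L,0)$-singular points in an admissible ball $Y$, with $L$ fixed.

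If $0\in\varphi_1^\theta(\Sigma^\theta)$, then $\theta\in\bigcup_cW_{c,0}$ for every $r$. By Lemma~\ref{lem:count} and \eqref{eq:volume},
\begin{equation}\label{eq:total}
\sum_c|W_{c,0}|\le C\,\frac{\omega(r)^{n+1}}{r^{n-1}} .
\end{equation}
This proves (i).

For (ii), the values $\varphi_1^\theta(x)$ with $x\in Y$ and $\theta\in\Theta$ lie in a bounded interval. Choose an $r^{1+\alpha}$-dense subset $T_r$ of this interval with at most $Cr^{-1-\alpha}$ elements. Let $N_r(\theta)$ be the number of pairs $(c,t)$ with $t\in T_r$ and $\theta\in W_{c,t}$. Then $\Sigma^\theta$ is covered by $N_r(\theta)$ sets of diameter at most $Cr$, and its image is covered by $N_r(\theta)$ intervals of length $2r^{1+\alpha}$. On the other hand,
\[
\int_\Theta N_r(\theta)\,d\theta\le C\sum_c|K_c|\le Cr^{-d}.
\]
By Fatou's lemma, for almost every $\theta$ the numbers $r^dN_r(\theta)$ stay bounded along some sequence $r\downarrow0$. Both Hausdorff measures are then finite.
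\end{proof}

\section{Exact representations for almost all perturbations}

For $\theta=(v_i,b_i)_{i\in I}\in(\R^n\times\R)^m$ we consider the perturbed function
\[
f^\theta(x)=\min_{i\in I}f_i^\theta(x),\qquad f_i^\theta(x)=f_i(x)-\langle v_i,x\rangle-b_i .
\]
Each piece receives one affine perturbation, even if it is the maximum of infinitely many smooth functions.

\begin{theorem}\label{thm:global}
Let $f_1,\dots,f_m$ be $\omega$-semiconvex on an open set $X\subseteq\R^n$.
\begin{enumerate}
\item[\rm(i)] Suppose that \eqref{eq:threshold} holds, for instance that $\omega(r)=r^\alpha$ with $\frac{n-1}{n+1}<\alpha\le1$. Then for almost every $\theta$ the function $f^\theta$ is exact and satisfies \eqref{eq:formula} at every $x$ with $f^\theta(x)=0$.
\item[\rm(ii)] Suppose that $\omega(r)=r^\alpha$ with $0<\alpha\le1$. Then for almost every $\theta$ the function $f^\theta$ is exact and satisfies \eqref{eq:formula} outside a set of $\sigma$-finite $\Hs^{n(1-\alpha)}$ measure. The values of $f^\theta$ on this set have $\sigma$-finite $\Hs^{n(1-\alpha)/(1+\alpha)}$ measure. In particular, for convex or lower-$C^2$ pieces there are at most countably many exceptional points.
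\end{enumerate}
\end{theorem}
\begin{proof}
For each nonempty $J\subseteq I$ apply Theorem~\ref{thm:sard} to $g_0=0$ and the functions $f_i$, $i\in J$. If $x$ is degenerate for $f^\theta$ and $J$ is its active index set, then $x$ belongs to the corresponding set $\Sigma^\theta$, and $\varphi_1^\theta(x)=f^\theta(x)$. At all other points Proposition~\ref{prop:nondeg} applies.
\end{proof}

The same estimates show that small moduli are rare.

\begin{corollary}\label{cor:tail}
Let the pieces be lower-$C^{1,\alpha}$ with $\frac{n-1}{n+1}<\alpha\le1$, let $X_0\subset X$ be compact, and let $\Theta$ be a compact cube of parameters. There is $C$ such that for each $\tau\in(0,1]$, all $\theta\in\Theta$ outside a set of measure at most $C\tau^{\,n+1-(n-1)/\alpha}$ satisfy
\[
\Er f^\theta(x)\ge\tau\qquad\forall\,x\in X_0\ \text{with}\ f^\theta(x)=0 .
\]
For convex or lower-$C^2$ pieces the bound is $C\tau^2$.
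\end{corollary}
\begin{proof}
Suppose that $f^\theta(x)=0$ and $\Er f^\theta(x)<\tau$. By \eqref{eq:known} and \eqref{eq:outer}, some active piece $f_i^\theta$ has a subgradient of norm less than $\tau$ at $x$. So $x$ is $(1,\tau)$-singular for $k=1$, $g_0=0$ and $g_1=f_i$. Cover $X_0$ by finitely many admissible balls and use Lemma~\ref{lem:count} and \eqref{eq:total} with $r=\tau^{1/\alpha}$.
\end{proof}

Even for convex functions one can dispense neither with the exceptional points nor with the linear terms of the perturbation.

\begin{example}
Let $f(x)=x_1^2+\max\{x_2,2x_2\}$, regarded as a single piece, and let $\theta=(v,b)$ with $v=(s,t)$, $t<1$. At $x=(s/2,0)$ we have $\partial f^\theta(x)=\{0\}\times[1-t,2-t]$. The other points of the line $x_2=0$ have larger values of $f^\theta$, so $\partial^>f^\theta(x)$ is the whole segment. However, $\E f^\theta(x)=\{(0,2-t)\}$. Thus an exceptional point of the kind shown in \cite[Example~3]{ERS} survives all small perturbations.
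\end{example}

\begin{example}
By Whitney's construction \cite{Whitney}, there is a compactly supported $w\in C^2(\R^3)$ whose critical values fill an interval. Put $q(y,s)=s+K\|y\|^2$. For large $K$ the function
\[
f(y,s)=w(y)+\max\{q(y,s),2q(y,s)\}
\]
is convex on $\R^4$. Let $y$ be a critical point of $w$ that is not a local maximiser, and let $x=(y,-K\|y\|^2)$. Moving along the surface $q=0$, we see that $\partial^>f(x)$ is the segment $[\nabla q(x),2\nabla q(x)]$, whereas $\E f(x)=\{2\nabla q(x)\}$. The values of $w$ at local maximisers form a countable set. Hence exactness fails on a set of levels of positive measure.
\end{example}

At a prescribed point no condition on the modulus is needed. The reason is that it suffices to have nondegeneracy of the directional derivative away from zero, and the pieces of the directional derivative are convex.

\begin{lemma}\label{lem:point}
Let $f$ be as in \eqref{eq:min}, with $\omega$-semiconvex pieces. If every $p\ne0$ is nondegenerate for $h=\min_{i\in I(\bar x)}f_i'(\bar x;\cdot)$, then $f$ is exact at $\bar x$.
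\end{lemma}
\begin{proof}
For $p\ne0$ put
\[
G(p)=\bigcup_{i\in I(\bar x,p)}\Argmax_{a\in\partial f_i(\bar x)}\langle a,p\rangle .
\]
Proposition~\ref{prop:nondeg}, applied to $h$ at $p$, gives
\begin{equation}\label{eq:G}
\partial^>h(p)=G(p),\qquad\Er h(p)=\dist(0,G(p))>0 .
\end{equation}
We also have the implication
\begin{equation}\label{eq:dir}
t_k\downarrow0,\quad p_k\to p,\quad\partial f(\bar x+t_kp_k)\ni a_k\to a\quad\Longrightarrow\quad a\in G(p).
\end{equation}
Indeed, some index $i$ is active at $\bar x+t_kp_k$ for infinitely many $k$. This index lies in $I(\bar x,p)$, and \eqref{eq:calculus} and Proposition~\ref{prop:semi} apply.

Let $a\in\partial^>f(\bar x)$. By \eqref{eq:dir}, $a\in G(p)$ for some $p\in\Sph$ with $h(p)\ge0$. By \eqref{eq:G}, $a$ is a limit of subgradients of $h$ at points where $h>0$. Hence $a\in\cl\E f(\bar x)$ by \eqref{eq:outer}, and the inclusion in \eqref{eq:known} is an equality.

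It remains to show that $\Er f(\bar x)$ is positive and not less than $\Er_1f(\bar x)$. We may assume that it is finite. Let the lower limit defining it be attained along $x_k=\bar x+t_kp_k$, where $t_k\downarrow0$ and $p_k\to p\in\Sph$. Then $h(p)\ge0$.

Suppose that $h(p)>0$, and let $q$ be a point of $\{h\le0\}$ nearest to $p$. If $q\ne0$, then by nondegeneracy $h$ has a direction of strict descent at $q$. So there are points $q'$ arbitrarily close to $q$ with $h(q')<0$, and $\bar x+t_kq'\in S(\bar x)$ for large $k$. Hence
\[
\limsup_{k\to\infty}\frac{\dist(x_k,S(\bar x))}{t_k}\le\|p-q\|,
\]
which is also true if $q=0$. It follows that $\Er f(\bar x)\ge h(p)/\|p-q\|$. This number is positive and at least $\Er_1f(\bar x)$.

Suppose that $h(p)=0$, and let $0<\tau<\dist(0,G(p))$. By \eqref{eq:dir}, there is $\eta>0$ such that for large $k$ all Fr\'echet subgradients of $f$ on $x_k+\eta t_k\Ball$ have norm at least $\tau$. Since $f(x_k)-f(\bar x)=o(t_k)$, Proposition~\ref{prop:decrease} gives $\tau\dist(x_k,S(\bar x))\le f(x_k)-f(\bar x)$ for large $k$. Thus $\Er f(\bar x)\ge\Er h(p)>0$ by \eqref{eq:G}. Finally, $\Er h(p)\ge\Er_1f(\bar x)$ because $h(p)=0$.
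\end{proof}

\begin{theorem}\label{thm:point}
Let $C_1,\dots,C_m\subset\R^n$ be nonempty compact convex sets. Almost every $(v_1,\dots,v_m)\in(\R^n)^m$ has the following property. Whenever $f_1,\dots,f_m$ are lower-$C^1$ near a point $\bar x$, with
\[
f_1(\bar x)=\dots=f_m(\bar x),\qquad\partial f_i(\bar x)=C_i-v_i\quad\forall\,i\in I,
\]
the function $\min_if_i$ is exact at $\bar x$. In particular, for any lower-$C^1$ functions $f_i$ and any $\bar x$, the function $\min_i(f_i-\langle v_i,\cdot-\bar x\rangle)$ is exact at $\bar x$ for almost every $(v_1,\dots,v_m)$.
\end{theorem}
\begin{proof}
Let $\sigma_i$ be the support function of $C_i$. Put $h_i=\sigma_i-\langle v_i,\cdot\rangle$ and $h=\min_ih_i$. By Lemma~\ref{lem:point}, it suffices to show that for almost all translations every $p\ne0$ is nondegenerate for $h$. If $n=1$, this holds whenever, for each $p=\pm1$, the numbers $h_i(p)$ are distinct and nonzero.

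Let $n\ge2$. By positive homogeneity we need only consider $p$ in the $2n$ hyperplanes on which one coordinate equals $\pm1$. They are treated alike, so let $p=(y,1)$ with $y\in\R^{n-1}$. Write $v_i=(v_i',b_i)$ and $g_i(y)=\sigma_i(y,1)$. The functions $g_i$ are convex, and
\[
h_i(p)=g_i(y)-\langle v_i',y\rangle-b_i .
\]
Moreover, $\partial g_i(y)-v_i'$ is the projection of $\partial h_i(p)$ onto the first $n-1$ coordinates. Note that sets with independent projections are independent.

Fix a nonempty $J\subseteq I$ and $l\in J$. We apply Theorem~\ref{thm:sard}(i) in $\R^{n-1}$, with $\omega(r)=r$, in two ways: to $g_0=0$ and $g_j$, $j\in J$; and, if $J\ne\{l\}$, to $g_0=g_l$ and $g_j$, $j\in J\setminus\{l\}$, with parameters $v_j-v_l$. For almost all translations we obtain the following at every $p=(y,1)$ with active index set $J$:
\begin{itemize}
\item if $h(p)=0$, the sets $\partial h_j(p)$, $j\in J$, are independent;
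\item if $J\ne\{l\}$, the sets $\partial h_j(p)-\partial h_l(p)$, $j\in J\setminus\{l\}$, are independent.
\end{itemize}
It remains to consider $h(p)\ne0$. Given $c\in\R^J$, choose $q$ such that $\langle\cdot,q\rangle=c_j-c_l$ on $\partial h_j(p)-\partial h_l(p)$ for $j\ne l$; take $q=0$ if $J=\{l\}$. Then there is a number $\beta$ such that $\langle\cdot,q\rangle=c_j+\beta$ on $\partial h_j(p)$ for all $j\in J$. On all these sets $\langle\cdot,p\rangle=h(p)$, so the vector $q-\beta p/h(p)$ produces the values $c_j$. Thus $p$ is nondegenerate.

The last claim follows by discarding the pieces that are inactive at $\bar x$.
\end{proof}

For a single piece we obtain the generic exactness of the estimate of Li, Meng and Yang. Recall that the end set of a compact convex set $A$ is $\End A=\{a\in A\,|\,ta\notin A\ \forall\,t>1\}$.

\begin{corollary}\label{cor:end}
Let $A\subset\R^n$ be nonempty, compact and convex. For almost every $v$, every lower-$C^1$ function $f$ with $\partial f(\bar x)=A-v$ satisfies
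\[
\partial^>f(\bar x)=\cl\End\partial f(\bar x),\qquad\Er f(\bar x)=\dist(0,\End\partial f(\bar x))>0 .
\]
\end{corollary}
\begin{proof}
For a lower-$C^1$ function, $\cl\E f(\bar x)=\cl\End\partial f(\bar x)$ and $\Er f(\bar x)=\dist(0,\partial^>f(\bar x))$, see \cite[Theorem~2.1 and Section~3.1]{LMY}. Now apply Theorem~\ref{thm:point} with $m=1$.
\end{proof}

With several pieces, the translations in Theorem~\ref{thm:point} have to be independent of each other.

\begin{example}
Let $f(x)=\min\{0,|x_2|-x_1^2\}-\langle v,x\rangle$, where $v=(s,t)$ and $s\ne0$. Then $f'(0;p)=-\langle v,p\rangle$, so $\E f(0)=\{-v\}$. On the other hand, $f(x_1,0)>0$ for small $x_1$ with $sx_1<0$. These points show that $\partial^>f(0)$ contains the segment $(\{0\}\times[-1,1])-v$.
\end{example}

\section{Sharpness of the exponents}

One smooth piece is enough to show that the exponents in Theorem~\ref{thm:global} cannot be improved. For $g\in C^1(\R^n)$ and $v\in\R^n$ write $g_v=g-\langle v,\cdot\rangle$. Let $\Gamma_v$ be the set of critical points of $g_v$ that are not local maximisers. At $x\in\Gamma_v$ we have
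\[
\E g_v(x)=\emptyset,\qquad\partial^>g_v(x)=\{0\},\qquad\Er g_v(x)=0 .
\]
The last equality holds because the Lipschitz constant of $g_v$ on $x+\rho\Ball$ tends to zero with $\rho$. Subtracting a constant from $g_v$ does not affect these relations.

The construction below is of Whitney type \cite{Whitney}, with all slopes treated simultaneously.

\begin{theorem}\label{thm:sharp}
Let $0<\alpha<1$.
\begin{enumerate}
\item[\rm(i)] If $\alpha<\frac{n-1}{n+1}$, there is $g\in C^{1,\alpha}(\R^n)$ such that $[-1,1]\subseteq g_v(\Gamma_v)$ for all $v\in[-1,1]^n$. Thus for every $(v,b)\in[-1,1]^{n+1}$ the inequality $g(x)\le\langle v,x\rangle+b$ has no local error bound at some solution.
\item[\rm(ii)] For every $s<n(1-\alpha)$ there is $g\in C^{1,\alpha}(\R^n)$ such that $\Gamma_v$ has Hausdorff dimension greater than $s$ for all $v\in[-1,1]^n$.
\item[\rm(iii)] For every $s<\min\{1,n(1-\alpha)/(1+\alpha)\}$ there is $g\in C^{1,\alpha}(\R^n)$ such that $g_v(\Gamma_v)$ has Hausdorff dimension greater than $s$ for all $v\in[-1,1]^n$.
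\end{enumerate}
\end{theorem}
\begin{proof}
Let $R$ be a large even integer, let $P=\lceil R^\alpha\rceil$, and let $N\ge2$ be an integer with
\begin{equation}\label{eq:room}
P^nN+1\le(R/2)^n .
\end{equation}
Put $r_k=R^{-k}$, $w_k=P^{-k}\le r_k^\alpha$ and $d_k=nR\,w_kr_k$.

We construct a tree of closed cubes. A cube $Q$ of generation $k$ has side $r_k$ and centre $x_Q$. It carries an affine function $\ell_Q$ and the box of slopes $V_Q=\nabla\ell_Q+[-w_k,w_k]^n$. The root is $[-\frac12,\frac12]^n$, with the zero function.

Divide a cube $Q$ of generation $k$ into $(R/2)^n$ equal cubes. Select $P^nN+1$ of them, and shrink each selected cube by the factor $2$ about its centre. One of the resulting cubes is called \emph{terminal}; it carries the function $\ell_Q+6d_k$ and is not divided further. The others are the children of $Q$. They are labelled by the pairs $(V,\beta)$, where $V$ is one of the $P^n$ equal subcubes of $V_Q$, and $\beta$ is the midpoint of one of the $N$ equal subintervals of $[-d_k,d_k]$. For the child $Q'$ with label $(V,\beta)$, let $\nabla\ell_{Q'}$ be the centre of $V$, and let $\ell_{Q'}(x_Q)=\ell_Q(x_Q)+\beta$. Then $V_{Q'}=V$.

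For each child or terminal cube $Q'$ of $Q$, let $\chi_{Q'}$ be a rescaled copy of a fixed smooth function, equal to $1$ on $Q'$ and supported inside the double of $Q'$. Let $g_k$ be the sum of the functions $\chi_{Q'}(\ell_{Q'}-\ell_Q)$ over all $Q$ of generation $k$ and all such $Q'$. Their supports are disjoint, so
\[
|g_k|\le Cw_kr_k,\qquad\|\nabla g_k\|\le Cw_k,\qquad\|\nabla^2g_k\|\le Cw_k/r_k,
\]
with $C$ depending on $R$ but not on $k$. Hence $g=\sum_{k\ge0}g_k$ converges in $C^1$, and
\[
\|\nabla g(x)-\nabla g(y)\|\le C\sum_{k\ge0}r_k^\alpha\min\{1,\|x-y\|/r_k\}\le C\|x-y\|^\alpha .
\]
By induction, $g_0+\dots+g_{k-1}=\ell_Q$ on each cube $Q$ of generation $k$. Also $g=\ell_Q+6d_k$ on the terminal cube of $Q$.

Fix $v\in[-1,1]^n$. Starting from the root, choose at each cube one subcube $V$ containing $v$, and keep only the $N$ children with this label. For a retained cube put $b_Q=\ell_Q(x_Q)-\langle v,x_Q\rangle$. If $Q$ has generation $k$ and $Q'$ is its retained child with label $(V,\beta)$, then
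\begin{equation}\label{eq:shear}
|b_{Q'}-b_Q-\beta|=|\langle\nabla\ell_{Q'}-v,x_{Q'}-x_Q\rangle|\le\tfrac n2w_{k+1}r_k=\tfrac12d_{k+1}.
\end{equation}
Let $Q_0\supset Q_1\supset\cdots$ be a branch of retained cubes, with intersection $\{x\}$. Then
\[
\nabla g(x)=\lim_k\nabla\ell_{Q_k}=v,\qquad g_v(x)=\lim_kb_{Q_k}.
\]
By \eqref{eq:shear}, $g_v(x)\le b_{Q_k}+2\sum_{j\ge k}d_j\le b_{Q_k}+4d_k$. On the terminal cube of $Q_k$ we have $g_v\ge b_{Q_k}+6d_k-\frac n2w_kr_k\ge b_{Q_k}+5d_k$. So $x$ is not a local maximiser, and $x\in\Gamma_v$.

To prove (i), take $N=2PR$. Since $(n+1)\alpha+1<n$, condition \eqref{eq:room} holds for large $R$. Every point of $[-d_k,d_k]$ is within $d_k/N=d_{k+1}/2$ of some $\beta$. By \eqref{eq:shear}, if $|b-b_Q|\le d_k$, then $|b-b_{Q'}|\le d_{k+1}$ for some retained child $Q'$. At the root $b_Q=0$ and $d_0\ge1$. Hence every $b\in[-1,1]$ is the limit of $b_{Q_k}$ along some branch.

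For (ii), take the largest integer $N=N_R$ allowed by \eqref{eq:room}. Give each retained cube of generation $k$ the mass $N^{-k}$. This defines a probability measure on a compact subset of $\Gamma_v$. A set of diameter at most $r_k$ meets a bounded number of cubes of generation $k$. By the mass distribution principle \cite[Chapter~4]{Falconer}, the dimension of $\Gamma_v$ is at least $\log N_R/\log R$, which tends to $n(1-\alpha)$ as $R\to\infty$.

For (iii), take $N=\min\{N_R,PR/2\}$. Then $d_k/N\ge2d_{k+1}$. By \eqref{eq:shear}, the intervals $b_{Q'}+[-d_{k+1},d_{k+1}]$ of the retained children of $Q$ are disjoint and lie in $b_Q+[-d_k,d_k]$. They define a Cantor subset of $g_v(\Gamma_v)$. By the same principle its dimension is at least $\log N/\log(PR)$, which tends to $\min\{1,n(1-\alpha)/(1+\alpha)\}$.
\end{proof}

\begin{remark}\label{rem:endpoint}
Let $n\ge2$ and $\alpha=\frac{n-1}{n+1}$. Theorem~\ref{thm:global}(i) covers every modulus with $\omega(r)=o(r^\alpha)$, and Theorem~\ref{thm:sharp}(i) rules out every smaller exponent. For $\omega(r)=r^\alpha$ the right-hand side of \eqref{eq:total} is constant, and we do not know whether the conclusion of Theorem~\ref{thm:global}(i) holds in this case.
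\end{remark}

\end{document}
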